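\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}

\title{When Is One Bit Enough? The Optimal Convergence Rate\\ of Multi-hop Ring All-reduce under Every Bit Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marsit (Wu et al., DAC 2022) trains on a ring of $M$ workers with one bit per coordinate per hop. Its non-convex guarantee after $T$ rounds, $O(1/\sqrt{MT}+K^2/T)$, relies on an exact all-reduce every $K$ rounds. We remove the exact all-reduces and determine the best possible rate up to constant factors. Under the same assumptions, and using only the one-bit traffic, our framework Marac attains
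\[
O\Big(\frac1{\sqrt{MT}}+\Big(\frac{\log M}{MT^2}\Big)^{1/3}+\frac1T\Big)
\]
for all $T\gtrsim\log M$. In high dimension no protocol does better, however it encodes its messages. The middle term is the price of multi-hop aggregation. It shows that one bit gives linear speedup exactly when $T\gtrsim M\log^2M$. The upper and lower bounds also match for every other bit budget, including budgets below one bit per coordinate.
\end{abstract}

\section{Introduction}

Ring all-reduce (RAR) averages gradients by passing partial sums from worker to worker. No link is a bottleneck, but compression is difficult. A partial sum of short numbers is a longer number, and shortening it again at every hop adds an error at every hop.

Wu et al.~\cite{marsit} proposed Marsit, which keeps each transmission at one bit per coordinate and clears the accumulated error by a full-precision synchronization every $K$ rounds. For smooth non-convex objectives, their Theorem~1 bounds the expected squared gradient norm by $O(1/\sqrt{MT})+O(K(K+1)/T)$. The bound says nothing about the purely one-bit method, $K=\infty$. It gives linear speedup only if $K\lesssim(T/M)^{1/4}$, which means $\Omega(M^{1/4}T^{3/4})$ synchronizations that the analysis treats as exact.

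One can avoid exact synchronization by summing integers of $\Theta(\log M)$ bits and spreading each sum over $\Theta(\log M)$ rounds. This pays in full for the growth in bit length that Marsit was designed to prevent. We determine how much of that cost is necessary. Part of it is, and the rest can be removed (Table~\ref{tab}).

\begin{table}[t]
\centering\small
\begin{tabular}{lcl}
\toprule
 & Exact all-reduces & Squared gradient norm\\
\midrule
Uncompressed parallel SGD & $T$ & $O\big((MT)^{-1/2}+1/T\big)$\\
Marsit \cite{marsit} & $T/K$ & $O\big((MT)^{-1/2}+K^2/T\big)$\\
Wide counters on all hops ($q=1$ below) & $0$ & $O\big((MT)^{-1/2}+(\log M)/T\big)$\\
Marac (Theorem~\ref{thm:up}) & $0$ & $O\big((MT)^{-1/2}+(\frac{\log M}{MT^2})^{1/3}+1/T\big)$\\
Every one-bit protocol (Theorem~\ref{thm:low}) & $0$ & $\Omega\big((MT)^{-1/2}+(\frac{\log M}{MT^2})^{1/3}+1/T\big)$\\
\bottomrule
\end{tabular}
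\caption{Rates after $T\gtrsim\log M$ rounds, with smoothness, variance and initial gap held constant.}
\label{tab}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We give Marac, \underline{m}ulti-hop \underline{a}ll-\underline{r}educe with \underline{a}rc \underline{c}ounters. It never transmits a real number, not even a norm. Its rate is free of the dimension and needs no bound on the gradients or on the heterogeneity of the data.
\item We prove a matching lower bound for all randomized protocols. The two bounds agree up to absolute constants in the number of workers, the bit budget, the accuracy, the smoothness, the variance and the initial gap.
\item We prove an inequality on how much of a sum can survive transport along a path of bit-limited links, under any amount of interaction. It is the source of the $\log M$ in the lower bound.
\end{itemize}

\section{Related Works}

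\paragraph{Compressed all-reduce.}
Marsit \cite{marsit} is the closest work. IntSGD \cite{intsgd} and THC \cite{thc} quantize to a common grid, so that messages can be added directly. DynamiQ \cite{dynamiq} is a recent system for multi-hop compression that reports near-baseline accuracy at five bits per coordinate. Munim and Ramamoorthy \cite{cerar} use linear codes to reduce the number of real values in RAR by a factor approaching two. To our knowledge, no earlier work determines the optimal convergence rate of RAR, up to constants, under a budget measured in bits.

\paragraph{Optimal rates.}
Without communication limits, minibatch SGD is optimal \cite{carmon,arjevani}. Huang et al.~\cite{huang} give nearly matching bounds for classes of compressors with a parameter server. Begunov and Tyurin \cite{begunov} study that architecture with a cost per transmitted real coordinate; their bounds also contain a square-root term from trading batch size against sparsity. Tyurin \cite{tyurin} treats general bandwidth-limited graphs. The effect studied here disappears if a real coordinate has unit cost or if logarithmic factors are ignored.

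\paragraph{Techniques for the upper bound.}
Random rotation before quantization is from Suresh et al.~\cite{suresh}. Bonawitz et al.~\cite{bonawitz} combine it with modular summation, and Moniqua \cite{moniqua} uses modular arithmetic in gossip. Compressed gradient differences appear in MARINA \cite{marina}, normalized steps with a recursive estimator in SPIDER \cite{spider}, and binary trees of gradient differences in private optimization \cite{arora}. Our addition is a counter that is wide on only a few random arcs of the ring.

\paragraph{Techniques for the lower bound.}
Randomly rotated chains come from \cite{carmon,arjevani}, and the odd--even split from \cite{shamir}. Recent zeroth-order lower bounds \cite{xia,zhang} use chains in which each hidden direction must be estimated accurately before the next appears. Ours has the same feature. Bounding the Fisher information of a transcript follows Barnes et al.~\cite{barnes}. Loss along a path is known as distortion accumulation in source coding \cite{su,yang} and through the coin problem in streaming \cite{bgw,multipass}. Lemma~\ref{lem:path} uses the idea of Braverman, Garg and Woodruff \cite{bgw} that a good counter must remember something about every scale. The direct-sum theorem of \cite{multipass} concerns fewer than $\log M$ passes, at most $M^c$ coordinates and success probability near one. We need a bound without these restrictions, and prove it directly.

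\section{Motivation}

\textbf{Objectives.} A ring of $M\ge2$ workers starts from $x_0=0$ and seeks a stationary point of
\[
F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x)=\E_{\xi\sim\mathcal D_m}f_m(x,\xi),\qquad x\in\R^D.
\]
The coordinates form $M$ segments of integer length $d=D/M$. Norms are Euclidean, $\log$ is in base two, and $O(\cdot)$ and $\lesssim$ hide absolute constants unless we say otherwise.

A \emph{$B$-bit protocol}, for real $B>0$, runs in rounds. In a round, each worker first obtains one stochastic gradient, with a fresh sample, at a point of its choice. Then come the $2(M-1)$ transmission slots of RAR. In each slot, every worker sends $\lfloor Bd\rfloor$ bits to its successor. Queries and messages may depend arbitrarily on what the worker has seen, on the problem parameters and on a shared random seed. Local computation is unrestricted. At the end, worker~1 outputs a point $\hat x$. The case $B=1$ has exactly the traffic of Marsit without its full-precision rounds.

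\subsection{Why Must the Counters Grow?}

Linear speedup requires the aggregate to retain a small contribution from every worker. The next lemma limits how well any protocol can do this. A schedule is \emph{fixed} if the order, directions and lengths of the messages do not depend on the inputs.

\begin{lemma}\label{lem:path}
Workers $1,\dots,M$ on a path hold independent standard Gaussian vectors $X_1,\dots,X_M$. They run a deterministic protocol with a fixed schedule in which at most $H$ bits cross each link, counting both directions. Let $W$ be a random variable that can be computed from the transcript of any single link. Let $S_m=\Gamma_m(W)X_m\in\R^D$, where the matrices $\Gamma_m(W)$ have operator norm at most one, and suppose $\E\ip{S_m}{S_{m'}}=0$ for $m\ne m'$. Then
\[
\E\Big\|\E\Big[\sum_{m=1}^MS_m\,\Big|\,W\Big]\Big\|^2\le\frac{140\,MH}{\log M}.
\]
\end{lemma}

\noindent\textbf{Remark.} If $S_m=X_m$, the sum has second moment $MD$. Recovering a constant fraction of it therefore takes $\Omega(\log M)$ bits per coordinate. The proof is in Appendix~\ref{app:path}.

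\subsection{Why Not Widen Every Counter?}

The following heuristic explains the rate. Divide the ring into $q\le\log M$ arcs, and let each arc average a different $1/q$ fraction of the coordinates. A counter needs $\log M$ bits inside its own arc. Outside that arc it is only forwarded, so a few bits suffice. A link then carries about $(\log M)/q$ bits per coordinate.

In exchange, each coordinate sees only $M/q$ workers. To reach accuracy $\eps$, each worker needs $q\rho$ samples, where $\rho=\sigma^2/(M\eps^2)$ and $\sigma^2$ is the gradient variance. One step thus takes about $q\rho+(\log M)/(qB)$ rounds, and balancing the two terms gives $\sqrt{\rho\log M/B}$.

With heterogeneous data this is not yet an algorithm, because the mean gradient of an arc can be arbitrarily far from $\nabla F$. The next section removes that obstacle.

\section{Marac}

Marac estimates $\nabla F(x_0)$ once, using all workers for all coordinates. After that it averages only gradient differences, which smoothness keeps small at every worker. Section~\ref{sec:impl} gives the two routines, and Section~\ref{sec:theory} gives the guarantees.

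\subsection{Implementation Details}\label{sec:impl}

Let $\mathrm{rd}_\gamma(y)$ round $y$ at random to one of the two adjacent multiples of $\gamma$, without bias. Its variance is at most $\gamma^2/4$. A \emph{random rotation} is the orthogonal map $U$ that flips the sign of each coordinate independently with probability $1/2$ and then applies the discrete cosine transform. Its entries have magnitude at most $\sqrt{2/D}$. As usual in RAR, each segment starts at a different worker, and its \emph{route} visits all $M$ workers in ring order.

\begin{algorithm}[t]
\caption{$\mathrm{ArcMean}(v_1,\dots,v_M;r,\delta,q)$}\label{alg:mean}
\KwIn{vector $v_m$ at worker $m$, radius $r$, accuracy $\delta\le r$, integer $1\le q\le\log M$}
$\Lambda\gets\lceil r/\delta\rceil$ and $A\gets\Lambda^2$; if $Aq>M$, reset $A\gets1$ and $q\gets1$\;
$\gamma\gets\delta/(\Lambda\sqrt D)$ and $Q\gets\Lambda^3\gamma$; draw a shared random rotation $U$\;
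\For{each segment, in parallel}{
 Cut its route into $Aq$ consecutive arcs and its coordinates into $q$ classes, both as evenly as possible\;
 In each of the $A$ sections of $q$ consecutive arcs, match arcs to classes by an independent, shared, uniformly random bijection\;
 Set the counter $c_i$ of each coordinate $i$ to zero\;
 \For{each worker $m$ along the route}{
  For $i$ in the class of its arc, $c_i\gets c_i+\mathrm{rd}_{\gamma/M}\big(q(Uv_m)_i/M\big)$\;
  If $m$ ends its arc, $c_i\gets\mathrm{rd}_\gamma(c_i)$ for the same $i$\;
  Reduce all counters modulo $2Q$ into $[-Q,Q)$ and pass them on\;
 }
 Distribute the final counters in the gather phase\;
}
\KwOut{$U^\top c$ at every worker}
\end{algorithm}

\subsubsection{Arc Counters (Algorithm~\ref{alg:mean})}
On any link, at most one class of counters lies on the fine grid $(\gamma/M)\mathbb Z$. All others lie on the coarse grid $\gamma\mathbb Z$, where a counter takes only $2\Lambda^3$ values, whatever $M$ is. The $A$ independent sections reduce the error caused by using only some of the workers. Overflow in a partial sum does no harm, because only the final residue is decoded.

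\begin{algorithm}[t]
\caption{Marac}\label{alg:opt}
\KwIn{accuracy parameter $\lambda$, integer $1\le q\le\log M$}
$N\gets\lceil L\Delta/\lambda^2\rceil$ and $n\gets1+\lfloor2q\sigma^2/(M\lambda^2)\rfloor$\;
Worker $m$ sets $v_m$ to the mean of $n$ stochastic gradients at $x_0$\;
$g_0\gets\mathrm{ArcMean}(v;\sqrt{2L\Delta},\lambda,1)$\;
\For{$t\gets1$ \KwTo $N-1$}{
 $x_t\gets x_{t-1}-(\lambda/L)\,g_{t-1}/\|g_{t-1}\|$, with $0/0=0$\;
 Let $2^j$ be the largest power of two dividing $t$, and $t^-\gets t-2^j$\;
 Worker $m$ sets $v_m$ to its minibatch gradient at $x_t$ minus its minibatch gradient at $x_{t^-}$, each from $\lceil2^{j/2}\rceil n$ fresh samples\;
 $g_t\gets g_{t^-}+\mathrm{ArcMean}(v;2^j\lambda,2^{-j/4}\lambda,q)$\;
}
\KwOut{$\hat x=x_t$, with $t$ uniform in $\{t<N:\|g_t\|\le\frac2N\sum_{s<N}\|g_s\|\}$}
\end{algorithm}

\subsubsection{Dyadic Gradient Tracking (Algorithm~\ref{alg:opt})}
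A difference over $2^j$ steps is computed once every $2^{j+1}$ steps, to accuracy $2^{-j/4}\lambda$. The errors are summable over $j$, and so are the costs per step. This replaces the periodic reset of Marsit. The transmitted bits are digits of counters rather than signs, and one model update spans several rounds.

\subsection{Theoretical Guarantees}\label{sec:theory}

We use the assumptions of \cite{marsit}, with unbiasedness and the initial gap written out.

\begin{assumption}\label{ass}
Each $\nabla F_m$ is $L$-Lipschitz. Each stochastic gradient is unbiased and satisfies $\E\|\nabla f_m(x,\xi)-\nabla F_m(x)\|^2\le\sigma^2$. The initial gap satisfies $F(x_0)-\inf F\le\Delta$.
\end{assumption}

The optimal number of rounds is described by
\begin{equation}\label{eq:T}
\mathcal T(\eps)=\frac{L\Delta\sigma^2}{M\eps^4}+\frac{L\Delta\sigma}{\eps^3}\sqrt{\frac{\log M}{BM}}+\frac{L\Delta}{\eps^2}\Big(1+\frac1B\Big)+\frac{\log M}{B}.
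\end{equation}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass} hold, $0<\eps^2\le L\Delta$ and $D\ge M\max\{\log M,1/B\}$. For suitable $\lambda$ and $q$, Algorithm~\ref{alg:opt} is a $B$-bit protocol that ends within $O(\mathcal T(\eps))$ rounds and gives all workers the same point $\hat x$ with $\E\|\nabla F(\hat x)\|^2\le\eps^2$.
\end{theorem}

\begin{theorem}\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. Fix $M\ge2$, $B,L,\Delta>0$, $\sigma\ge0$ and $0<\eps^2\le c_0L\Delta$. For all sufficiently large $D$ and every $B$-bit protocol with at most $c_0\mathcal T(\eps)$ rounds, some instance satisfying Assumption~\ref{ass} has $\E\|\nabla F(\hat x)\|^2>\eps^2$.
\end{theorem}

The proofs are in Appendices~\ref{app:up} and~\ref{app:low}. For one bit, they give the following rate.

\begin{corollary}\label{cor}
Let $B=1$, $D\ge M\log M$ and $T\ge C\log M$, where $C$ is an absolute constant. Under Assumption~\ref{ass}, $T$ rounds suffice for $\E\|\nabla F(\hat x)\|^2=O(\min\{\Psi,L\Delta\})$, where
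\[
\Psi=\sqrt{\frac{L\Delta\sigma^2}{MT}}+\Big(\frac{L\Delta\sigma}{T}\Big)^{2/3}\Big(\frac{\log M}{M}\Big)^{1/3}+\frac{L\Delta}{T}.
\]
For sufficiently large $D$, this is optimal up to an absolute constant.
\end{corollary}

\begin{proof}
Up to constants, the three terms of $\Psi$ are the values of $\eps^2$ at which the first three terms of \eqref{eq:T} equal $T$. Apply Theorem~\ref{thm:up} with $\eps^2$ a large multiple of $\Psi$. If that multiple exceeds $L\Delta$, return $x_0$, which has $\|\nabla F(x_0)\|^2\le2L\Delta$. For optimality, apply Theorem~\ref{thm:low} with $\eps^2$ a small multiple of $\min\{\Psi,L\Delta\}$.
\end{proof}

\noindent\textbf{Remark.} Treat $L,\Delta,\sigma$ as positive constants, as in \cite{marsit}, and let $D$ be large.
\begin{itemize}
\item \emph{When one bit is enough.} The rate $O(1/\sqrt{MT})$ is attainable with one bit if and only if $T\gtrsim M\log^2M$. Without compression the threshold is $T\gtrsim M$. At $T\asymp M$, the best one-bit error exceeds the uncompressed error by a factor $\Theta((\log M)^{1/3})$.
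\item \emph{When less is enough.} For $T\ge M$, the uncompressed rate is attainable if and only if $B\gtrsim\sqrt{M/T}\log M$. Over the whole run, a link thus needs $\Theta(\sqrt{MT}\log M)$ bits per coordinate. Marsit sends at least order $T$.
\item \emph{The role of exact synchronization.} For constant $K$ and $T\asymp M$, the bound of \cite{marsit} lies below our lower bound. There is no conflict, since that analysis transmits exact reals. Theorem~\ref{thm:low} shows that no protocol with a fixed word length has such a guarantee uniformly in $M$.
\end{itemize}

\section{Conclusion}

In high dimension, the round complexity of smooth non-convex training over a bit-limited ring is $\Theta(\mathcal T(\eps))$. Full-precision synchronization is unnecessary, and the ring length enters the communication cost only through a term of order $\eps^{-3}$ and a start-up term. The results are theoretical, and we have not measured training time. The method uses a shared seed and known $L,\Delta,\sigma$. The optimal rate in low dimension, and on other topologies such as the torus, is not settled here.

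\appendix

\section{Proof for Multi-hop Information Loss (Lemma~\ref{lem:path})}\label{app:path}

For $1\le a<M$, let $\Pi_a$ be the transcript of the link between workers $a$ and $a+1$. For all other integers $a$, put $\Pi_a=W$. For $m\notin\{1,\dots,M\}$, let $X_m$ be empty and $S_m=0$. For a set $I$ of integers, write $X_I=(X_m)_{m\in I}$ and $S_I=\sum_{m\in I}S_m$. Entropy $\Ent$ and mutual information $\MI$ are in nats, so $\Ent(\Pi_a)\le h:=H\ln2$ for every $a$.

Let $I=(a,b]$. The transcripts of the links that join $I$ to the other workers take prescribed values exactly when each side sends the prescribed messages on receiving the prescribed messages. This is the intersection of an event about $X_I$ and an event about $X_{I^c}$. Also, the inputs of one side and the boundary transcripts determine all messages on that side. The same holds for half-lines, so we have the usual rectangle properties:
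\begin{itemize}
\item[(P1)] Given $(\Pi_a,\Pi_b)$, the inputs $X_I$ and $X_{I^c}$ are independent. Every $\Pi_c$ with $c\le a$ or $c\ge b$ is a function of $(X_{I^c},\Pi_a,\Pi_b)$.
\item[(P2)] Given $\Pi_a$, the inputs $X_{\le a}$ and $X_{>a}$ are independent. The $\sigma$-fields $\mathcal F_a$ generated by $(X_{\le a},\Pi_a)$ increase with $a$.
\end{itemize}

A distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to the standard Gaussian. This follows from the Donsker--Varadhan inequality with test function $\ip\mu\cdot$. Apply it to the conditional law of $X_C$, for a finite set $C$. Since $\Pi_a$ determines $W$, and the block row $(\Gamma_m(W))_{m\in C}$ has squared operator norm at most $|C|$, we get
\begin{equation}\label{eq:transport}
\E\|\E[S_C\mid\Pi_a,\Pi_b]\|^2\le2|C|\,\MI(X_C;\Pi_a,\Pi_b).
\end{equation}

Let $V$ be the left side of the lemma. For $I=(a,b]$ define
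\begin{equation}\label{eq:Y}
Y_I=\E[S_I\mid\Pi_a,\Pi_b]=\E[S_I\mid X_{I^c},\Pi_a,\Pi_b],
\end{equation}
where the second equality is (P1). With $J=\lfloor\log_{12}M\rfloor$ and $\ell_j=12^j$, put
\[
w_j=\frac1{\ell_j}\sum_{a\in\mathbb Z}\E\|Y_{(a,a+\ell_j]}\|^2,\qquad 0\le j\le J.
\]
We show that every $w_j$ is at least $V$, while their sum is $O(Mh)$.

\medskip\noindent\textbf{Each scale dominates $V$.}
Let $I=(a,b]$ and $I'$ be disjoint intervals. Both $S_{I'}$ and $Y_{I'}$ are functions of $(X_{I^c},\Pi_a,\Pi_b)$, and the same holds with the roles exchanged. Using \eqref{eq:Y} twice,
\[
\E\ip{Y_I}{Y_{I'}}=\E\ip{S_I}{Y_{I'}}=\E\ip{S_I}{S_{I'}}=0.
\]
For any partition of $\mathbb Z$ into intervals of length $\ell_j$, we have $\E[\sum_mS_m\mid W]=\E[\sum_IY_I\mid W]$. Hence $V\le\sum_I\E\|Y_I\|^2$. Averaging over the $\ell_j$ such partitions gives $V\le w_j$.

\medskip\noindent\textbf{A recursion between scales.}
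Let $j\ge1$ and $b=a+\ell_j$. Split $(a,b]$ into two end pieces $I',I''$ of length $\ell_{j-1}$ and the middle piece $C_{a,j}=(a+\ell_{j-1},b-\ell_{j-1}]$. By (P1) and \eqref{eq:Y}, $\E[S_{I'}\mid\Pi_a,\Pi_b]=\E[Y_{I'}\mid\Pi_a,\Pi_b]$, and likewise for $I''$. Jensen's inequality and \eqref{eq:transport} give
\[
\E\|Y_{(a,b]}\|^2\le3\E\|Y_{I'}\|^2+3\E\|Y_{I''}\|^2+6\ell_j\,\MI(X_{C_{a,j}};\Pi_a,\Pi_b).
\]
Summing over $a$ and dividing by $\ell_j=12\ell_{j-1}$,
\begin{equation}\label{eq:rec}
w_j\le\tfrac12w_{j-1}+6\mathcal I_j,\qquad\mathcal I_j:=\sum_a\MI(X_{C_{a,j}};\Pi_a,\Pi_{a+\ell_j}).
\end{equation}
Inequality \eqref{eq:transport} also gives $w_0\le4Mh$.

\medskip\noindent\textbf{The scales share one information budget.}
By the chain rule and (P2), with $b=a+\ell_j$,
\begin{align*}
\MI(X_{C_{a,j}};\Pi_a,\Pi_b)&\le\MI(X_{C_{a,j}};\mathcal F_a)+\MI(X_{C_{a,j}};\Pi_b\mid\mathcal F_a)\\
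&\le\MI(X_{C_{a,j}};\Pi_a)+\big[\Ent(\Pi_b\mid\mathcal F_{b-\ell_j})-\Ent(\Pi_b\mid\mathcal F_{b-\ell_{j-1}})\big].
\end{align*}
For fixed $a$, the sets $C_{a,j}$ are disjoint and their inputs are independent. So the first terms sum over $j$ to at most $\Ent(\Pi_a)\le h$. For fixed $b$, the brackets are nonnegative and telescope to at most $h$. Only intervals that meet $\{1,\dots,M\}$ contribute, and these have $-M<a<M$ and $0<b<2M$. Therefore $\sum_{j=1}^J\mathcal I_j\le4Mh$.

Summing \eqref{eq:rec} now yields
\[
(J+1)V\le\sum_{j=0}^Jw_j\le2(4Mh+24Mh)=56Mh.
\]
Since $J+1\ge\log M/\log12$ and $56\ln12<140$, the lemma follows.\qed

\section{Proof for Marac (Theorem~\ref{thm:up})}\label{app:up}

We first analyze one synchronization.

\begin{lemma}\label{lem:mean}
Let $d\ge\log M$. Let $v_1,\dots,v_M$ be independent, with means $\mu_m$ and $\E\|v_m-\mu_m\|^2\le M\delta^2/q$. Put $\bar\mu=\frac1M\sum_m\mu_m$. Suppose either that $\|\mu_m\|\le r$ for all $m$, or that $q=1$ and $\|\bar\mu\|\le r$. Then the output $\hat\mu$ of Algorithm~\ref{alg:mean} satisfies $\E\|\hat\mu-\bar\mu\|^2\le(22\delta)^2$, and every message has $O\big(d\log(2r/\delta)+d(\log M)/q\big)$ bits.
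\end{lemma}

\begin{proof}
A coarse counter takes $2\Lambda^3$ values and a fine counter takes $2\Lambda^3M$ values. A message contains at most $\lceil d/q\rceil\le2d/q$ fine counters, which gives the length bound. If Line~1 resets $q$, then $\Lambda^2>M/\log M$. In that case $\log M=O(\log(2\Lambda))$, so the length bound still holds, and so does the variance hypothesis. From now on, $A$ and $q$ have their values after Line~1.

Both grid spacings divide $2Q$, so rounding commutes with reduction modulo $2Q$. Thus $c_i$ is the representative in $[-Q,Q)$ of $a_i+z_i$, where $a=U\bar\mu$ and $z$ is the error of the same computation without reductions. Condition on $U$. Each worker serves a given coordinate with probability $1/q$. Hence $z$ is the sum of three centered errors. They are uncorrelated, because each is centered given the randomness behind the earlier ones.
\begin{itemize}
\item \emph{Choice of arcs.} This error is zero if $q=1$. Otherwise, the sections are independent and an arc has at most $2M/(Aq)$ workers. The variance in coordinate $i$ is therefore at most
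\[
\sum_{\text{arcs }G}\frac1q\Big(\frac qM\sum_{m\in G}(U\mu_m)_i\Big)^2\le\frac2{AM}\sum_m(U\mu_m)_i^2.
\]
The sum over $i$ is at most $2r^2/\Lambda^2\le2\delta^2$.
\item \emph{Input noise.} Its total variance is $(q/M^2)\sum_m\E\|v_m-\mu_m\|^2\le\delta^2$.
\item \emph{Rounding.} A coordinate undergoes at most $M$ fine and $A\le\Lambda^2$ coarse roundings. The total variance is at most $D(\gamma^2/M+A\gamma^2)/4\le\delta^2/2$.
\end{itemize}
So $\E\|z\|^2\le4\delta^2$.

It remains to account for the reduction. If $|a_i|\le Q/2$ and $|z_i|<Q/2$, then $c_i-a_i=z_i$. If $|a_i|\le Q/2\le|z_i|$, then $|c_i-a_i|\le3Q/2\le3|z_i|$. If $|a_i|>Q/2$, then $|c_i-a_i|\le3|a_i|\le6a_i^2/Q$. Each $a_i$ is a Rademacher sum with variance at most $2r^2/D$, so $\E a_i^4\le12r^4/D^2$. Since $Q=\Lambda^2\delta/\sqrt D$,
\[
\E\|\hat\mu-\bar\mu\|^2=\E\|c-a\|^2\le36\delta^2+\frac{432\,r^4}{\Lambda^4\delta^2}\le468\,\delta^2.\qedhere
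\]
\end{proof}

\noindent\textbf{Tracking error.} Let $\lambda\le\eps$ and $e_t=g_t-\nabla F(x_t)$. Since $\|\nabla F(x_0)\|^2\le2L\Delta$, the second case of Lemma~\ref{lem:mean} applies to $g_0$. For $t\ge1$, condition on the past. We have $\|x_t-x_{t^-}\|\le2^j\lambda/L$, so the mean of each $v_m$ has norm at most $2^j\lambda$. Its variance is at most $2\sigma^2/(2^{j/2}n)\le M(2^{-j/4}\lambda)^2/q$. The first case of the lemma gives
\[
(\E\|e_t-e_{t^-}\|^2)^{1/2}\le22\cdot2^{-j/4}\lambda.
\]
The map $t\mapsto t^-$ clears the lowest nonzero binary digit, so each $j$ occurs at most once on the way from $t$ to $0$. By Minkowski's inequality,
\[
(\E\|e_t\|^2)^{1/2}\le22\lambda\Big(1+\sum_{j\ge0}2^{-j/4}\Big)\le170\lambda.
\]

\noindent\textbf{Stationarity.} Define $x_N$ by one more step, and let $\bar e^2=\frac1N\sum_{t<N}\|e_t\|^2$. Smoothness gives
\[
F(x_{t+1})\le F(x_t)-\frac\lambda L\big(\|g_t\|-\|e_t\|\big)+\frac{\lambda^2}{2L}.
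\]
Summing and using $N\ge L\Delta/\lambda^2$, we obtain $\frac1N\sum_{t<N}\|g_t\|\le\frac32\lambda+\bar e$ on every sample path. By Markov's inequality, the output index is uniform on a set of at least $N/2$ indices. Each of them has $\|g_t\|\le3\lambda+2\bar e$. Therefore
\[
\E\|\nabla F(\hat x)\|^2\le2\E(3\lambda+2\bar e)^2+4\E\bar e^2\le36\lambda^2+20\,\E\bar e^2\le(800\lambda)^2.
\]
We take $\lambda=\eps/800$.

\medskip\noindent\textbf{Number of rounds.} Since $Bd\ge1$, a slot carries at least $Bd/2$ bits. An all-reduce with messages of at most $bd$ bits can give $\lceil2b/B\rceil$ consecutive slots to each of its $2(M-1)$ hops. It then takes $\lceil2b/B\rceil$ rounds. Including sampling, an iteration with index $j$ takes
\[
O\Big(2^{j/2}n+\frac{j+1+(\log M)/q}{B}\Big)
\]
rounds, and there are at most $N/2^j$ such iterations. Computing $g_0$ takes $O(n+\log(2NM)/B)$ rounds. With $\rho=\sigma^2/(M\lambda^2)$, the total is
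\[
O\Big(N\Big(1+q\rho+\frac1B+\frac{\log M}{qB}\Big)+\frac{\log M}B\Big).
\]
Choose $q=\min\{\lfloor\log M\rfloor,\lceil\sqrt{\log M/(B\rho)}\,\rceil\}$, with $q=\lfloor\log M\rfloor$ if $\sigma=0$. Then
\[
q\rho\le\rho+\sqrt{\rho\log M/B},\qquad\frac{\log M}{qB}\le\frac2B+\sqrt{\rho\log M/B}.
\]
Since $N=O(L\Delta/\eps^2)$, the total is $O(\mathcal T(\eps))$.\qed

\section{Proof for the Lower Bound (Theorem~\ref{thm:low})}\label{app:low}

It suffices to prove one bound for the first three terms of \eqref{eq:T} and another for the last term. Throughout, $o(1)$ refers to $D\to\infty$ with all other parameters fixed, uniformly over protocols.

A ring link carries at most $2BD$ bits per round. To apply Lemma~\ref{lem:path}, we relay the messages from worker $M$ to worker~$1$ backwards through the other workers. This gives a protocol on a path with at most $4BD$ bits per link per round.

\subsection{The hard function}

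Fix an integer $N\ge16$ and put $\kappa=1/40$, $R=48\sqrt N$ and $\tau=\kappa/(12\sqrt N)$. Let $\chi:[0,\infty)\to[0,1]$ be a fixed smooth function with $\chi=1$ on $[0,1/4]$, $\chi=0$ on $[1/2,\infty)$ and $|\chi'|\le8$. Write $[z]=\min\{\max\{z,0\},1\}$. Mollify $2[z-2\tau]$ with a kernel supported in $[-\tau,\tau]$, and integrate. This gives a smooth function $\theta$ with
\[
\theta=0\text{ on }(-\infty,\tau],\qquad0\le\theta'\le2,\qquad0\le\theta''\le2,\qquad|\theta'(z)-2[z]|\le6\tau.
\]
Let $u_1,\dots,u_N\in\R^D$ be orthonormal, and let $P_j$ project onto $\{u_1,\dots,u_{j-1}\}^\perp$. Put $z_j=\ip{u_j}x$, $y_0=x$ and $y_j=P_jx-2u_j$ for $j\ge1$. Define
\[
h_j(x)=\chi(\|x\|/R)\,\theta(z_j)+\kappa\,\chi(\|y_{j-1}\|)\,z_j,\qquad F(x)=\frac12\|x\|^2-\sum_{j=1}^Nh_j(x).
\]
We call the second term of $h_j$ a \emph{bump}. Let $\nu_j(x)=P_jx/\|P_jx\|$, with $0/0=0$. A point $x$ \emph{touches} $u_j$ if $\ip{u_j}{\nu_j(x)}>\tau/R$. It \emph{hits} $u_j$ if $\ip{u_j}{\nu_j(x)}>0.9$.

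\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[(a)] The sum of any subset of the $h_j$ has Hessian norm $O(1)$, and $F(0)-\inf F\le3N$.
\item[(b)] If $j\ge2$ and $x$ neither hits $u_{j-1}$ nor touches $u_j$, then $\nabla h_j(x)=0$.
\item[(c)] If $x$ does not touch $u_N$, then $\|\nabla F(x)\|\ge1/80$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sum $\Theta$ of any subset of the terms $\theta(z_j)$ satisfies $0\le\Theta\le2\sqrt N\|x\|$, $\|\nabla\Theta\|\le2\sqrt N$ and $\|\nabla^2\Theta\|\le2$. The cutoff $\chi(\|x\|/R)$ is supported in $\|x\|\le R/2$. It has gradient norm at most $8/R$ and Hessian norm $O(R^{-2})$. So the product has gradient norm at most $10\sqrt N$ and Hessian norm $O(1)$.

If $\|y_j\|\le1/2$, then $|z_l|\le1/2$ for all $l>j$, and $z_j\ge3/2$ when $j\ge1$. Hence the bumps have disjoint supports. Since $z_j=\ip{u_j}{y_{j-1}}$, any sum of distinct bumps has magnitude at most $\kappa/2$, gradient norm at most $5\kappa=1/8$ and Hessian norm $O(1)$. Finally, $F(0)=0$ and $F(x)\ge\frac12\|x\|^2-2\sqrt N\|x\|-1\ge-3N$.

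(b) As $x$ does not touch $u_j$, either $\|x\|\ge R/2$ or $z_j\le\tau$. In both cases the first term of $h_j$ has zero gradient. If $\|y_{j-1}\|<1/2$, then $P_{j-1}x$ is within $1/2$ of $2u_{j-1}$. This would give $\ip{u_{j-1}}{\nu_{j-1}(x)}\ge\sqrt{15}/4>0.9$, which is excluded. So the bump also has zero gradient.

(c) If $\|x\|\ge R/4$, then $\|\nabla F(x)\|\ge12\sqrt N-10\sqrt N-1/8>1$. Otherwise the cutoff equals one near $x$. The gradient of $F$ without the bumps is then within $6\tau\sqrt N=1/80$ of
\[
G(x)=x-2\sum_j[z_j]u_j.
\]
Since $|z-2[z]|$ is the distance from $z$ to $\{0,2\}$, the norm $\|G(x)\|$ is the distance from $x$ to the nearest vertex $2\sum_{j\in\mathcal J}u_j$, where $\mathcal J\subseteq\{1,\dots,N\}$. If this distance is at least $1/4$, then $\|\nabla F(x)\|\ge1/4-1/80-1/8>1/80$.

If the distance is less than $1/4$, let $j$ be the largest element of the corresponding set $\mathcal J$, or $0$ if it is empty. We have $j<N$ because $z_N\le\tau$. Also $\|y_j\|<1/4$, so the bumps sum to $\kappa z_{j+1}$ near $x$. As $\ip{u_{j+1}}{G(x)}=-|z_{j+1}|\le0$, we conclude that $\ip{u_{j+1}}{\nabla F(x)}\le1/80-\kappa=-1/80$.
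\end{proof}

Draw $(u_1,\dots,u_N)$ uniformly at random. We distribute $F$ among the workers in one of two ways.
\begin{itemize}
\item \emph{Common instance.} Every $F_m$ equals $F$, and gradients carry independent $\mathcal N(0,\varsigma^2I/D)$ noise.
\item \emph{Split instance.} The ring is cut into arcs $G_0,G_1$ of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. A worker in $G_p$ has exact gradients of $F_m=\frac12\|x\|^2-\frac M{|G_p|}\sum_{j\equiv p\ (\mathrm{mod}\ 2)}h_j$.
\end{itemize}
A worker \emph{owns} $h_j$ if $h_j$ appears in its objective. Since $M/|G_p|\le3$, all local objectives are $L_0$-smooth for an absolute constant $L_0$.

\subsection{The duration of one stage}

Treat the output of a $T$-round protocol as a query in round $T+1$, and let the protocol continue arbitrarily afterwards. We define a \emph{staged run}. Stage~$1$ starts in round $t_1=1$. For $j<N$, stage $j+1$ starts in the first round $t_{j+1}>t_j$ in which an owner of $h_{j+1}$ queries a point that hits $u_j$. In rounds $t_j\le t<t_{j+1}$, queries are answered with all $h_l$, $l>j$, deleted. We set $t_{N+1}=\infty$.

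Put $\varrho=\varsigma^2/M$, $c=10^{-7}$ and
\[
k_*=\max\big\{1,\ 1/B,\ \varrho,\ \sqrt{\varrho\log M/B}\big\},\qquad k=\lfloor ck_*\rfloor.
\]
Use the split instance if $k_*=1/B$, and the common instance otherwise.

\begin{lemma}\label{lem:stage}
Suppose stage $j$ starts. Condition on $t_j$, on $u_1,\dots,u_{j-1}$, on the seed and on the noise before round $t_j$. For sufficiently large $D$, the conditional probability that $t_{j+1}>t_j+k$ is at least $1/2$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$ and $j<N$. Nothing we conditioned on involves $u=u_j$. So $u$ is uniform on the unit sphere of the range $E$ of $P_j$, which has dimension $D'=D-j+1$. Consider the experiment that keeps using the stage-$j$ answers for $k$ rounds from round $t_j$, regardless of hits. It determines the $Mk$ queries of rounds $t_j+1,\dots,t_j+k$, which we call \emph{candidates}. The experiment agrees with the staged run up to and including the queries that end the stage. It therefore suffices to bound the probability $p$ that a candidate of an owner of $h_{j+1}$ hits $u$.

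\medskip\noindent\emph{Split instance.} The arc that owns $h_{j+1}$ does not own $h_j$, so its oracle does not involve $u$. It receives at most $2kBD\le D/4$ bits from the other arc. Its candidates thus lie in a set of at most $Mk2^{D/4}$ points that does not depend on $u$. By the spherical cap bound $\Pr(\ip u\nu>\beta)\le e^{-\beta^2D'/2}$ for unit $\nu$, we get $p\le Mk2^{D/4}e^{-0.4D'}=o(1)$.

\medskip\noindent\emph{Common instance, step 1: a hit yields a public estimate.} Here $\varsigma>0$, since $k\ge1$. Let $s=\varsigma/\sqrt D$, and write the gradient noises as $s\xi_{m,t}$ with $\xi_{m,t}$ standard Gaussian. After the experiment, give the worker holding each candidate $x$ a test value $\ip u{\nu_j(x)}+s\xi'_x$, with independent standard normal $\xi'_x$. A candidate \emph{passes} if its test value exceeds $0.8$.

Fix a $1/5$-net of the unit sphere of $\R^D$ with at most $11^D$ points. Order the candidates by worker and then by round. Let $\hat v$ be the net point nearest to $\nu_j(x)$ for the first passing candidate $x$, or $0$ if none passes. One sweep along the path computes $\hat v$, and a return sweep sends it across every link. Together they use at most $8D$ bits per link.

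With probability $1-o(1)$, all test errors are below $0.1$ in magnitude. On that event every hitting candidate passes, and if any candidate passes then $\ip u{\hat v}\ge0.7-0.2$. Hence
\begin{equation}\label{eq:hit}
\E\ip u{\hat v}\ge p/2-o(1).
\end{equation}

\noindent\emph{Step 2: the score.} Among the undeleted terms, only $h_j$ depends on $u$. Put $\omega(x)=\chi(\|x\|/R)$ and $\psi(x)=\chi(\|y_{j-1}\|)$, neither of which depends on $u$. Then
\[
\nabla h_j=(\omega\theta'(z_j)+\kappa\psi)u+\theta(z_j)\nabla\omega+\kappa z_j\nabla\psi.
\]
Its derivative with respect to $u$ in a direction $e\in E$ is $3\alpha e+\ip e{P_jx}w$, where
\[
\alpha=\tfrac13(\omega\theta'(z_j)+\kappa\psi)\in[0,1],\qquad w=\omega\theta''(z_j)u+\theta'(z_j)\nabla\omega+\kappa\nabla\psi.
\]
We have $\|w\|\le3$. Also $w=0$ unless $\|P_jx\|\le R/2$, because $\|P_jx\|\le\min\{\|x\|,\|y_{j-1}\|\}$.

Let $\alpha_{m,t}$ and $w_{m,t}$ be these quantities at the query $x_{m,t}$. Round $\alpha_{m,t}$ down to a multiple $\bar\alpha_{m,t}$ of $1/D$, and put $S=\sum_{m,t}\bar\alpha_{m,t}\xi_{m,t}$. Each query is a function of earlier answers, so the joint density of the answers and test values is a product of Gaussian densities. Its logarithmic derivative in direction $e$ is $s^{-1}\ip e{-3S+Z}$, where
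\[
Z=-3\sum_{m,t}(\alpha_{m,t}-\bar\alpha_{m,t})\xi_{m,t}-\sum_{m,t}\ip{\xi_{m,t}}{w_{m,t}}P_jx_{m,t}+\sum_x\xi'_x\nu_j(x).
\]
Write $\E_u$ for expectation given $u$. Each of the three sums consists of martingale differences. Hence $\E_u\|Z\|^2=O(MkR^2)$, independently of $D$.

The estimate $\hat v$ is a bounded function of the observations. The Gaussian means are smooth in $u$, with derivatives bounded uniformly over the queries. So $\phi(u)=\E_u\hat v$ is continuously differentiable, and we may differentiate under the integral. The divergence theorem on the sphere states that
\[
(D'-1)\,\E\ip u{\phi(u)}=\E\sum_i\ip{e_i}{\partial_{e_i}\phi(u)},
\]
where $(e_i)$ is an orthonormal basis of the tangent space $E\cap u^\perp$. That space is the range of $P_{j+1}$. Given $u$, the vector $P_{j+1}\hat v$ is a function of $\hat v$ with norm at most one. For large $D$, Cauchy--Schwarz therefore gives
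\begin{equation}\label{eq:stein}
\E\ip u{\hat v}=\frac{\E\ip{P_{j+1}\hat v}{-3S+Z}}{(D'-1)s}\le\frac6\varsigma\sqrt{\frac VD}+o(1),\qquad V:=\sup_u\E_u\|\E_u[S\mid\hat v]\|^2.
\end{equation}

\noindent\emph{Step 3: the loss along the ring.} Fix $u$. The experiment is now a deterministic protocol in which the input $X_m$ of worker $m$ consists of its standardized gradient and test noises. Extend it by sending every $\bar\alpha_{m,t}$ across every link. This adds $Mk\lceil\log(D+1)\rceil\le D$ bits per link for large $D$. Let $W$ consist of $\hat v$ and all the $\bar\alpha_{m,t}$, and put $S_m=k^{-1/2}\sum_t\bar\alpha_{m,t}\xi_{m,t}$.

Each $\bar\alpha_{m,t}$ lies in $[0,1]$ and depends only on noise from earlier rounds. Thus the $S_m$ are pairwise orthogonal in expectation, and $\E_u\|S\|^2\le kMD$. Lemma~\ref{lem:path} applies with $H=(4kB+9)D$. Since $\hat v$ is a function of $W$,
\[
V\le kMD\,\min\Big\{1,\frac{140(4kB+9)}{\log M}\Big\}.
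\]
Combining this with \eqref{eq:hit} and \eqref{eq:stein},
\[
p\le12\sqrt{\frac k\varrho\min\Big\{1,\frac{140(4kB+9)}{\log M}\Big\}}+o(1).
\]
If $k_*=\varrho$, then $k/\varrho\le c$. Otherwise $k_*=\sqrt{\varrho\log M/B}\ge1/B$, so $k(4kB+9)\le13ck_*^2B=13c\varrho\log M$. In both cases $p\le12\sqrt{1820c}+o(1)<1/2$.
\end{proof}

\subsection{From stages to rounds}

Suppose $T\le N(k+1)/16$. Call stage $j$ \emph{long} if $t_{j+1}>t_j+k$. At most $T/(k+1)+1$ long stages start by round $T+1$. By Lemma~\ref{lem:stage} and $N\ge16$,
\[
N\Pr(t_N\le T+1)\le\sum_{j=1}^N\Pr(t_j\le T+1)\le2\Big(\frac T{k+1}+1\Big)\le\frac N4.
\]

Let $\mathcal E$ be the event that, in the staged run, some query of a round $t\le T+1$ touches some $u_l$ with $t_l\ge t$. The event $\{t_l\ge t\}$, and the round-$t$ queries on that event, are determined by $u_1,\dots,u_{l-1}$, the noise and the seed. Chebyshev's inequality and a union bound give
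\[
\Pr(\mathcal E)\le\frac{(T+1)MNR^2}{\tau^2(D-N)}=o(1).
\]

Suppose $\mathcal E$ does not occur, and consider a round $t\le T+1$ in a stage $j<N$. No query touches any $u_l$ with $l>j$. No owner of $h_{j+1}$ hits $u_j$: for $t=t_j$ this is excluded by $\mathcal E^c$, and for $t>t_j$ by the definition of $t_{j+1}$. By Lemma~\ref{lem:chain}(b), every deleted term has zero gradient at the queries of its owners. By induction on $t$, the staged run equals the true run through round $T+1$.

If also $t_N>T+1$, the output does not touch $u_N$. Lemma~\ref{lem:chain}(c) then shows that $\|\nabla F(\hat x)\|\ge1/80$ with probability at least $3/4-o(1)\ge1/2$. By averaging, this holds for some fixed $u_1,\dots,u_N$.

It remains to rescale. Let $\lambda=120\eps$, $\varsigma=\sigma/\lambda$ and $N=\lfloor L\Delta/(3L_0\lambda^2)\rfloor$, which is at least $16$ for small $c_0$. Use the objectives
\[
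\widetilde F_m(x)=\frac{L_0\lambda^2}L\,F_m\Big(\frac{Lx}{L_0\lambda}\Big),
\]
with the noise multiplied by $\lambda$. They satisfy Assumption~\ref{ass}. A protocol for them is a protocol for the $F_m$ after a change of units, so $\E\|\nabla\widetilde F(\hat x)\|^2\ge\frac12(\lambda/80)^2>\eps^2$. Finally, $N(k+1)\ge cNk_*$, which is at least a constant multiple of the first three terms of \eqref{eq:T}.

\subsection{The start-up term}

If $\log M$ is below an absolute constant, the last term of \eqref{eq:T} is at most a constant multiple of the third. So we may assume that $\log M$ is large and that $BT/\log M$ is small, enough to ensure $140(4BT+4)/\log M\le1/100$.

Give worker $m$ exact gradients of $F_m(x)=\frac12\|x\|^2-\sqrt{M/D}\,\ip{X_m}x$, with independent standard Gaussian $X_m\in\R^D$. Then $\nabla F(x)=x-a$, where $a=(MD)^{-1/2}\sum_mX_m$. The initial gap is $\|a\|^2/2$, and $\|a\|\to1$ in mean square as $D\to\infty$.

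Let worker~1 send down the path the net point $\hat v$ nearest to the direction of its output. Lemma~\ref{lem:path}, applied for each value of the seed with $S_m=X_m$, $W=\hat v$ and $H=(4BT+4)D$, gives $\E\ip a{\hat v}\le1/10$.

Let $p=\Pr(\|\hat x-a\|\le1/5)$. On that event $\ip a{\hat v}\ge\frac45\|a\|-\frac25$, and always $\ip a{\hat v}\ge-\|a\|$. Hence $\frac25p-(1-p)\le\frac1{10}+o(1)$, that is, $p\le\frac{11}{14}+o(1)$. For large $D$, with probability at least $1/5$, the gap is at most one and $\|\nabla F(\hat x)\|>1/5$. So some fixed instance with gap at most one has $\E\|\nabla F(\hat x)\|^2\ge1/125$.

The rescaled objectives $\Delta F_m(\sqrt{L/\Delta}\,x)$ satisfy Assumption~\ref{ass}. Their error is at least $L\Delta/125$, which exceeds $\eps^2$ when $c_0<1/125$. This proves the bound for the last term of \eqref{eq:T} and completes the proof of Theorem~\ref{thm:low}.\qed

\end{document}
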